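\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\evgd}{\varepsilon_{\mathrm{vgd}}}
\newcommand{\eact}{\varepsilon_{\mathrm{act}}}
\newcommand{\ecrit}{\varepsilon_{\mathrm{crit}}}
\newcommand{\estat}{\varepsilon_{\mathrm{stat}}}

\title{A Short Proof of Best-in-Class Convergence\\ for Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
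Sherman, Koren and Mansour (2025) showed that policy mirror descent (PMD) competes with the best policy in a convex class under variational gradient dominance, at a rate independent of the number of states. We give a proof of about two pages. The PMD objective is an upper model of the value function, so a PMD step inherits the guarantee of a Frank--Wolfe step of any length, and the theorem reduces to a scalar recursion. The argument handles Euclidean and entropic regularization together, without gradient mappings or dual norms. It recovers the Euclidean rate $K^{-2/3}$ and improves the entropic rate from $K^{-2/7}$ to $K^{-2/5}$. In our Euclidean bound the actor error is multiplied by the gradient dominance constant. This factor is missing from the original statement, and we show by example that the statement is false without it.
\end{abstract}

\section{Introduction}
Policy mirror descent (PMD) improves a policy $\pi^k$ by minimizing, over a class of policies, the objective
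\begin{equation}\label{eq:phi}
\phi_k(\pi):=\E_{s\sim\mu^k}\Big[H\ip{\widehat Q^k_s,\pi_s}+\frac1\eta B_R(\pi_s,\pi^k_s)\Big].
\end{equation}
Here $\mu^k$ is the occupancy measure of $\pi^k$, $\widehat Q^k$ estimates its action values, $H$ is the effective horizon, and $B_R$ is a Bregman divergence. When every policy is available, the minimization splits over states and the method is well understood \citep{agarwal,xiao,lan}. The same reasoning extends to classes that nearly contain the outcome of the state-wise update \citep{yuan,alfano}.

\citet{skm} obtained the first guarantee that needs no such closure property. To prove it, they develop a theory of inexact Bregman proximal point methods in varying norms and then show that PMD is an instance. This paper gives a direct proof, whose main step is to evaluate \eqref{eq:phi} at a single test policy.

\subsection{Main results}
Let $V(\pi)$ be the discounted cost of $\pi$ in an MDP with $A$ actions, and let $V^\star(\Pi):=\inf_{\pi\in\Pi}V(\pi)$.

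\begin{definition}[Variational gradient dominance]\label{def:vgd}
For $C_\star\ge1$ and $\evgd\ge0$, a class $\Pi$ is $(C_\star,\evgd)$-VGD if every $\pi\in\Pi$ satisfies
\[
V(\pi)-V^\star(\Pi)\le C_\star\sup_{\sigma\in\Pi}\ip{\nabla V(\pi),\pi-\sigma}+\evgd .
\]
\end{definition}

The main theorem of \citet{skm} concerns PMD over a convex VGD class, with tuned step size and $\epsilon$-greedy exploration. If the actor and critic errors satisfy $\eact+\ecrit\le\estat$, it bounds $V(\pi^K)-V^\star(\Pi)$ by a numerical constant times
\begin{align}
&\frac{C_\star^2A^{3/2}H^3}{K^{2/3}}+\big(C_\star H+AH^2K^{1/6}\big)\sqrt{\estat}+\evgd
&&\text{(Euclidean)},\label{eq:S1}\\
&\frac{C_\star^2A^{3/2}H^3}{K^{2/7}}+\big(C_\star H+A^2H^3K^{4/7}\big)\sqrt{\estat}+\evgd
&&\text{(negative entropy)}.\label{eq:S2}
\end{align}
Our results, Theorem~\ref{thm:main} and Proposition~\ref{prop:example}, concern the same algorithm and assumptions.

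\begin{theorem*}[informal]
The bound \eqref{eq:S2} holds, and its rate improves to $K^{-2/5}$. The bound \eqref{eq:S1} holds whenever $C_\star^2\eact+\ecrit\le\estat$. If one assumes only $\eact+\ecrit\le\estat$, then \eqref{eq:S1} can fail for every step size and exploration level.
\end{theorem*}

\subsection{Discussion: comparison with the original proof}\label{sec:discussion}
Table~\ref{tab:compare} lists what replaces each part of the original argument. We use none of its lemmas. Beyond the Bellman equations, we quote only the two classical identities \eqref{eq:vd} and \eqref{eq:pg}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}lp{6.6cm}p{5.1cm}@{}}
\toprule
& \textbf{\citet{skm}} & \textbf{This work}\\
\midrule
Geometry & Two weighted norms and their duals & One weighted Euclidean norm\\
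Smoothness & Expansion in restarted occupancy measures & One contraction inequality\\
Exploration & Perturbation bounds for $\mu^\pi$ and for $Q^\pi$ & Counting time steps\\
Progress & A gradient mapping, with descent, stationarity and domination lemmas & The value of $\phi_k$ at one test policy\\
Oracle errors & Case split on the gradient mapping's norm & An additive term in the recursion\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{The missing factor.} The last case in the proof of their optimization theorem \citep[Appendix E.2]{skm} uses a bound on the first-order gap as a bound on suboptimality, without multiplying by $C_\star$. Restoring the factor multiplies the term $AH^2K^{1/6}\sqrt{\eact}$ by $C_\star$, and Theorem~\ref{thm:main} implies this corrected bound. Appendix~\ref{app:example} shows that no proof could give the uncorrected one. The convergence proof does not use that appendix.

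\item \textbf{Normalization.} Definition~\ref{def:vgd} makes the convention $C_\star\ge1$ explicit. The original proof also relies on it, when it absorbs the cost of exploration into the $C_\star^2$ term.

\item \textbf{Local smoothness.} The idea of measuring smoothness under the current occupancy measure, and the form of Lemma~\ref{lem:smooth}, are due to \citet{skm}. Their derivation uses an identity saying that $\mu^\pi$ is unchanged if the process is restarted one step after a draw from $\mu^\pi$. This fails, for instance, when the start state is never revisited. Our derivation does not need it.
\end{itemize}

\subsection{Additional related work}
\paragraph{Policy optimization under VGD.}
The closest later work is \citet{skm2}. It analyzes a constrained steepest descent method, which includes Euclidean PMD, by combining the smoothness lemma of \citet{skm} with a generalized gradient mapping. Its $K^{1/6}$ error term does carry the VGD constant. That analysis is for squared-norm penalties, so it does not cover negative entropy. The same paper treats conservative policy iteration \citep{kl} as a Frank--Wolfe method under VGD. Our proof shows that PMD obeys a recursion of that type too.

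\paragraph{Proximal and Frank--Wolfe methods.}
Testing a proximal subproblem along a segment is a standard device in convex optimization \citep{nesterov}, and the resulting recursion is familiar from \citet{fw} and \citet{jaggi}. \citet{fh} measure the progress of nonconvex mirror descent, for a fixed regularizer, by the optimal value of the subproblem. They relate it to the Frank--Wolfe gap in the Euclidean case and apply this to tabular policy gradients. Treating a regularized policy objective as a one-sided bound on the value also underlies TRPO \citep{trpo}.

\paragraph{Perturbation of value functions.}
The contraction in Lemma~\ref{lem:smooth} is the discounted analogue of the one in \citet{tvr}; this analogue appears, for example, in \citet[Lemma D.2]{vdlk}. The counting in Lemma~\ref{lem:explore} is a hybrid argument in the spirit of the simulation lemma \citep{ks}.

\section{Preliminaries}
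\paragraph{Discounted MDPs.}
Fix finite state and action sets $\cS,\cA$ with $A=|\cA|$, transition laws $P_{s,a}\in\Delta(\cS)$, costs $r(s,a)\in[0,1]$, a start distribution $\rho_0$, and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ assigns a distribution $\pi_s\in\Delta(\cA)$ to each state. We write $V(\pi)$ for the expectation of $\sum_{t\ge0}\gamma^tr(s_t,a_t)$ under $\pi$ when $s_0\sim\rho_0$, and $Q^\pi_{s,a}$ for the same expectation when $(s_0,a_0)=(s,a)$. Both lie in $[0,H]$. The occupancy measure $\mu^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$ satisfies
\begin{equation}\label{eq:flow}
\mu^\pi(s')=(1-\gamma)\rho_0(s')+\gamma\sum_{s,a}\mu^\pi(s)\pi_{s,a}P_{s,a}(s').
\end{equation}
The value difference identity \citep{kl} and the policy gradient theorem \citep{sutton} state that, for any two policies,
\begin{align}
V(\sigma)-V(\pi)&=H\,\E_{s\sim\mu^\pi}\ip{Q^\sigma_s,\sigma_s-\pi_s},\label{eq:vd}\\
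\ip{\nabla V(\pi),\sigma-\pi}&=H\,\E_{s\sim\mu^\pi}\ip{Q^\pi_s,\sigma_s-\pi_s}.\label{eq:pg}
\end{align}

\subsection{Problem setup}
Let $u$ be the uniform policy, and for $\epsilon\in(0,1]$ let $\Pi^\epsilon=\{(1-\epsilon)\pi+\epsilon u:\pi\in\Pi\}$. On-policy PMD starts from any $\pi^1\in\Pi^\epsilon$. It then takes $\pi^{k+1}\in\Pi^\epsilon$ to be an approximate minimizer of \eqref{eq:phi}, where $\mu^k=\mu^{\pi^k}$ and $B_R(p,p')=R(p)-R(p')-\ip{\nabla R(p'),p-p'}$. Errors are modeled as in \citet{skm}.

\begin{assumption}[Actor]\label{as:actor}
For all $k$ and $\pi\in\Pi^\epsilon$, we have $\ip{\nabla\phi_k(\pi^{k+1}),\pi-\pi^{k+1}}\ge-\eact$.
\end{assumption}

\begin{assumption}[Critic]\label{as:critic}
For all $k$, we have $\E_{s\sim\mu^k}\norm{\widehat Q^k_s-Q^{\pi^k}_s}_2^2\le\ecrit$.
\end{assumption}

\paragraph{Regularizers.}
Set $L=1$ for $R(p)=\frac12\norm{p}_2^2$, and $L=A/\epsilon$ for $R(p)=\sum_ap_a\log p_a$. The Hessians are $I$ and $\operatorname{diag}(1/p_a)$, respectively. By Taylor's theorem, distributions $p,p'$ with entries at least $\epsilon/A$ satisfy
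\begin{equation}\label{eq:breg}
\tfrac12\norm{p-p'}_2^2\le B_R(p,p')\le\tfrac L2\norm{p-p'}_2^2 .
\end{equation}

\paragraph{Additional notation.}
For $v\in\mathbb R^{\cS\times\cA}$ and $\pi\in\Pi^\epsilon$, define
\[
\norm{v}_\pi^2:=\E_{s\sim\mu^\pi}\norm{v_s}_2^2,
\qquad
G(\pi):=\sup_{\sigma\in\Pi^\epsilon}\ip{\nabla V(\pi),\pi-\sigma}.
\]
We do not need $\mu^\pi$ to have full support.

\section{Best-in-class convergence of PMD}

\begin{theorem}\label{thm:main}
Let $\Pi$ be convex and $(C_\star,\evgd)$-VGD, and let $K\ge1$. Run PMD over $\Pi^\epsilon$ with $\eta=\sqrt\epsilon/(4AH^3)$, under Assumptions~\ref{as:actor} and~\ref{as:critic}.
\begin{enumerate}
\item[i.] For the Euclidean regularizer and $\epsilon=\min\{1,(A/K)^{2/3}\}$,
\[
V(\pi^K)-V^\star(\Pi)\le\evgd+O\bigg(\frac{C_\star^2A^{2/3}H^3}{K^{2/3}}+C_\star H\sqrt{\ecrit}+C_\star A^{1/3}H^{3/2}K^{1/6}\sqrt{\eact}\bigg).
\]
\item[ii.] For negative entropy and $\epsilon=\min\{1,(A^2/K)^{2/5}\}$,
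\[
V(\pi^K)-V^\star(\Pi)\le\evgd+O\bigg(\frac{C_\star^2A^{4/5}H^3}{K^{2/5}}+C_\star A^{2/5}H^{3/2}K^{3/10}\sqrt{\eact+\ecrit}\bigg).
\]
\end{enumerate}
The implied constants are numerical.
\end{theorem}

Part (i) gives \eqref{eq:S1} term by term when $C_\star^2\eact+\ecrit\le\estat$. Part (ii) gives \eqref{eq:S2} as originally stated. Indeed, if $C_\star>K^{1/7}$, the first term of \eqref{eq:S2} exceeds the trivial bound $H$. Otherwise $C_\star K^{3/10}\le K^{4/7}$, and the comparison is again term by term.

\paragraph{Analysis overview.}
Section~\ref{sec:smooth} bounds the error of linearizing $V$, and Section~\ref{sec:explore} transfers VGD to $\Pi^\epsilon$. Section~\ref{sec:proof} compares $\pi^{k+1}$ with the mixture $(1-\alpha)\pi^k+\alpha\sigma$ and solves the resulting recursion. The weight $\alpha$ appears only in the analysis, so we may choose it afresh at each step.

\subsection{Local smoothness by contraction}\label{sec:smooth}

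\begin{lemma}\label{lem:smooth}
For every $\pi\in\Pi^\epsilon$ and every policy $\sigma$,
\[
V(\sigma)\le V(\pi)+\ip{\nabla V(\pi),\sigma-\pi}+\frac{AH^3}{\sqrt\epsilon}\norm{\sigma-\pi}_\pi^2 .
\]
\end{lemma}

\begin{proof}
Put $d=\sigma-\pi$, $D=Q^\sigma-Q^\pi$ and $g_s=\ip{Q^\sigma_s,d_s}$. Subtracting the two Bellman equations gives
\[
D_{s,a}=\gamma\,\E_{s'\sim P_{s,a},\,a'\sim\pi_{s'}}\big[g_{s'}+D_{s',a'}\big].
\]
Let $\nu(s,a)=\mu^\pi(s)\pi_{s,a}$. If $(s,a)\sim\nu$, then by \eqref{eq:flow} the law of $(s',a')$ is pointwise at most $\nu/\gamma$. Jensen's inequality therefore gives $\norm{D}_{L^2(\nu)}\le\sqrt\gamma\,\norm{g+D}_{L^2(\nu)}$. By the triangle inequality,
\[
\norm{D}_{L^2(\nu)}\le\frac{\sqrt\gamma}{1-\sqrt\gamma}\norm{g}_{L^2(\nu)}\le2H\norm{g}_{L^2(\nu)} .
\]
The entries of $d_s$ sum to zero, so $|g_s|=|\ip{Q^\sigma_s-\frac H2\mathbf 1,d_s}|\le\frac H2\sqrt A\,\norm{d_s}_2$. Since $\pi_{s,a}\ge\epsilon/A$,
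\[
\norm{D}_\pi\le\sqrt{A/\epsilon}\,\norm{D}_{L^2(\nu)}\le\frac{AH^2}{\sqrt\epsilon}\norm{d}_\pi .
\]
By \eqref{eq:vd} and \eqref{eq:pg}, the linearization error equals $H\,\E_{s\sim\mu^\pi}\ip{D_s,d_s}\le H\norm{D}_\pi\norm{d}_\pi$.
\end{proof}

\subsection{Gradient dominance under exploration}\label{sec:explore}

\begin{lemma}\label{lem:explore}
Let $\Pi$ be $(C_\star,\evgd)$-VGD and put $\delta=\evgd+6C_\star H^3\epsilon$. Then every $\pi\in\Pi^\epsilon$ satisfies $V(\pi)-V^\star(\Pi)\le C_\star G(\pi)+\delta$.
\end{lemma}

\begin{proof}
Write $\pi=(1-\epsilon)\bar\pi+\epsilon u$ with $\bar\pi\in\Pi$. Let $J_n(\tau^0,\dots,\tau^n)\in[0,1]$ be the expected cost at time $n$ when policy $\tau^t$ is used at time $t$, so that $V(\tau)=\sum_{n\ge0}\gamma^nJ_n(\tau,\dots,\tau)$. As $J_n$ is affine in each argument, switching one argument from $\bar\pi$ to $\pi$ changes it by at most $\epsilon$. Hence
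\[
V(\pi)-V(\bar\pi)\le\epsilon\sum_n(n+1)\gamma^n=\epsilon H^2 .
\]
Fix $\bar\sigma\in\Pi$. For $\tau\in\{\pi,\bar\pi\}$, the product rule gives
\[
\ip{\nabla V(\tau),\bar\pi-\bar\sigma}=\sum_n\gamma^n\sum_{t=0}^n\big[J_n(\tau,\dots,\bar\pi,\dots,\tau)-J_n(\tau,\dots,\bar\sigma,\dots,\tau)\big],
\]
with the exceptional argument in position $t$. The series is dominated by $\sum_n(n+1)\gamma^n=H^2$, which also justifies differentiating termwise. Each bracket changes by at most $2n\epsilon$ as $\tau$ goes from $\bar\pi$ to $\pi$, and $\sum_nn(n+1)\gamma^n\le2H^3$. The policy $\sigma=(1-\epsilon)\bar\sigma+\epsilon u\in\Pi^\epsilon$ has $\pi-\sigma=(1-\epsilon)(\bar\pi-\bar\sigma)$, so
\[
\ip{\nabla V(\bar\pi),\bar\pi-\bar\sigma}\le\ip{\nabla V(\pi),\bar\pi-\bar\sigma}+4\epsilon H^3\le G(\pi)+\epsilon H^2+4\epsilon H^3 .
\]
Take the supremum over $\bar\sigma$, apply VGD at $\bar\pi$, and add the bound on $V(\pi)-V(\bar\pi)$.
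\end{proof}

\subsection{Proof of main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One step.} Fix $k$, write $\norm{\cdot}=\norm{\cdot}_{\pi^k}$, and put $\zeta=\eta H^2\ecrit$. By Assumption~\ref{as:critic}, Cauchy--Schwarz and AM--GM,
\[
\big|H\,\E_{s\sim\mu^k}\ip{\widehat Q^k_s-Q^{\pi^k}_s,\pi_s-\pi^k_s}\big|\le\frac1{4\eta}\norm{\pi-\pi^k}^2+\zeta .
\]
Together with \eqref{eq:pg} and \eqref{eq:breg}, this shows that all $\pi\in\Pi^\epsilon$ satisfy
\begin{equation}\label{eq:sandwich}
\frac1{4\eta}\norm{\pi-\pi^k}^2-\zeta
\;\le\;\phi_k(\pi)-\phi_k(\pi^k)-\ip{\nabla V(\pi^k),\pi-\pi^k}
\;\le\;\frac L\eta\norm{\pi-\pi^k}^2+\zeta .
\end{equation}
For $\sigma\in\Pi^\epsilon$ and $\alpha\in[0,1]$, the test policy $\tilde\pi=(1-\alpha)\pi^k+\alpha\sigma$ lies in $\Pi^\epsilon$ by convexity, and $\norm{\tilde\pi-\pi^k}^2\le2\alpha^2$. Therefore
\begin{align*}
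V(\pi^{k+1})-V(\pi^k)
&\le\phi_k(\pi^{k+1})-\phi_k(\pi^k)+\zeta\\
&\le\phi_k(\tilde\pi)-\phi_k(\pi^k)+\zeta+\eact\\
&\le-\alpha\ip{\nabla V(\pi^k),\pi^k-\sigma}+\frac{2L}\eta\alpha^2+2\zeta+\eact .
\end{align*}
The first line is Lemma~\ref{lem:smooth}, whose constant equals $1/(4\eta)$, followed by the left side of \eqref{eq:sandwich}. The second is Assumption~\ref{as:actor} and convexity of $\phi_k$. The third is the right side of \eqref{eq:sandwich}.

Put $e_k=V(\pi^k)-V^\star(\Pi)-\delta$, $b=2L/\eta$ and $\xi=2\zeta+\eact$. Optimizing over $\sigma$ and applying Lemma~\ref{lem:explore} yields
\begin{equation}\label{eq:rec}
e_{k+1}\le\Big(1-\frac\alpha{C_\star}\Big)e_k+b\alpha^2+\xi\qquad\text{for all }\alpha\in[0,1].
\end{equation}

\emph{The recursion.} Let $M=4C_\star^2b$. We show by induction that $e_k\le t_k:=M/k+\sqrt{M\xi}$. We always have $e_k\le H\le b$. This settles $k=1$. It also settles the inductive step when $t_k>2C_\star b$, since then $t_{k+1}\ge t_k/2>b$. Otherwise take $\alpha=t_k/(2C_\star b)$ in \eqref{eq:rec}. Using $t_k^2\ge M^2/k^2+M\xi$,
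\[
e_{k+1}\le t_k-\frac{t_k^2}M+\xi\le t_k-\frac M{k^2}\le t_{k+1}.
\]
We have thus proved, for every $\epsilon\in(0,1]$ and with $M=32C_\star^2LAH^3/\sqrt\epsilon$, that
\begin{equation}\label{eq:general}
V(\pi^K)-V^\star(\Pi)\le\frac MK+\sqrt{M\eact}+4C_\star H\sqrt{L\ecrit}+6C_\star H^3\epsilon+\evgd .
\end{equation}

\emph{Tuning.} If the prescribed $\epsilon$ equals $1$, the first term inside the $O(\cdot)$ is at least $H$ and there is nothing to prove. Otherwise, case (i) has $L=1$ and $M=32C_\star^2A^{2/3}H^3K^{1/3}$, while case (ii) has $L=A^{1/5}K^{2/5}$ and $M=32C_\star^2A^{4/5}H^3K^{3/5}$. In both cases $M/K=32C_\star^2H^3\epsilon$, which dominates $6C_\star H^3\epsilon$. Substituting into \eqref{eq:general} gives the theorem.
\end{proof}

\section{Conclusions and outlook}
Best-in-class convergence of PMD follows from two short estimates on the value function and a comparison with a Frank--Wolfe step. The proof uses Assumption~\ref{as:actor} only to ensure that $\pi^{k+1}$ minimizes $\phi_k$ to within $\eact$, so this weaker oracle suffices. We leave two quantitative questions open.
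\begin{itemize}
\item \textbf{The entropic rate.} The gap between $K^{-2/5}$ and $K^{-2/3}$ comes entirely from $L=A/\epsilon$ in \eqref{eq:breg}. We have not tried to optimize this exponent.
\item \textbf{The actor error.} Appendix~\ref{app:example} shows that the factor $C_\star$ cannot simply be deleted. It does not identify the best power of $C_\star$.
\end{itemize}

\appendix
\section{The Euclidean bound requires a correction}\label{app:example}

\begin{proposition}\label{prop:example}
Let $A\ge104$ be even, and put $q=A^{-3}$ and $\kappa=1/3584$. There are an MDP with $A$ actions and $H=2$, and a convex $(4/q,q)$-VGD class $\Pi$, with the following property. For every $\eta>0$ and $\epsilon\in[0,1]$, some run of Euclidean PMD over $\Pi^\epsilon$ satisfies Assumptions~\ref{as:actor} and~\ref{as:critic} with $\eact=q^2/A$ and $\ecrit=0$, and has $V(\pi^k)-V^\star(\Pi)\ge\kappa/2$ for all $k$.
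\end{proposition}

Here $C_\star=4A^3$, $\evgd=A^{-3}$ and $\eact+\ecrit=A^{-7}$. With $\estat=A^{-7}$ and $K=A^{12}$, the expression \eqref{eq:S1} is $O(A^{-1/2})$. Letting $A\to\infty$ refutes the uncorrected bound.

\paragraph{Idea.}
Two parameters $x_1,x_2$ offer ways out of a bad region. A rarely used parameter $z$ decides which of them is downhill. One always is, so VGD holds. An inexact actor can cheaply sweep $z$ back and forth, which makes both uphill on average. A fourth parameter $w$ rules out large step sizes; it is modeled on the example in \citet[Appendix A.3]{skm}.

\subsection{Construction}
We use two kinds of states, each producing an outcome in $\{0,1\}$.
\begin{itemize}
\item At a \emph{narrow coin} of bias $p$, the policy plays action $1$ with probability $p$ and action $A$ otherwise. The outcome is $1$ exactly when action $1$ is played.
\item At a \emph{wide coin} of bias $p$, the policy plays uniformly in the first half of the actions with probability $p$, and uniformly in the second half otherwise. The outcome is $1$ exactly when the action is in the first half.
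\end{itemize}
Let $\gamma=1/2$, and let the state record the time and all outcomes so far. At times $0,1$ the agent tosses narrow coins $X_1,X_2$ of biases $x_1,x_2$. At times $2,3$ it tosses wide coins $W,W'$ of bias $w$, and at time $4$ a wide coin $Y$ of bias $0$. If $X_1+X_2>0$, the environment then sets $N=1$ with probability $q$; in all other cases $N=0$. At times $5,6$ the agent tosses wide coins $Z,Z'$, of bias $z$ if $N=1$ and of bias $0$ if $N=0$. The only cost is $(14+f)/28$, paid at time $7$, where
\begin{align*}
f={}&-X_1X_2+Y(X_1+X_2)+(2W-1)(2W'-1)\\
&+N\big[X_1(7ZZ'-2)+X_2\big(7(1-Z)(1-Z')-2\big)\big]\in[-14,14].
\end{align*}
The process then enters an absorbing state. The class $\Pi$ consists of these policies for $\theta=(x_1,x_2,w,z)\in[0,1]^4$. It is an affine image of a cube, hence convex.

We parametrize $\Pi^\epsilon$ by the actual probabilities of outcome $1$. These range over $x_i\in[\frac\epsilon A,1-\epsilon+\frac\epsilon A]$ and $w,z\in[\frac\epsilon2,1-\frac\epsilon2]$, while $\E Y=\frac\epsilon2$. With $h(z)=7z^2-2\in[-2,5]$, we get $V=\kappa(14+F_\epsilon)$, where
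\[
F_\epsilon(\theta)=-x_1x_2+\tfrac\epsilon2(x_1+x_2)+(2w-1)^2+q\big[x_1h(z)+x_2h(1-z)\big].
\]
Using $\theta=(1,1,\frac12,\frac12)$ for the upper bound, we have $-1-4q\le\min F_0\le-1$.

\subsection{Analysis}
\paragraph{The VGD condition.}
The gap $\Gamma=\max_{\theta'\in[0,1]^4}\ip{\nabla F_0(\theta),\theta-\theta'}$ is a sum of four nonnegative terms, one per coordinate. By the symmetry $(x_1,x_2,z)\mapsto(x_2,x_1,1-z)$ we may assume $z\le\frac12$, so $h(z)\le-\frac14$. Testing $x_1'=x_2'=1$ and $w'=\frac12$ gives
\[
\Gamma_{x_1}\ge\tfrac q4(1-x_1),\qquad\Gamma_{x_2}\ge x_1(1-x_2)-5q,\qquad\Gamma_w\ge(2w-1)^2 .
\]
Hence
\[
F_0(\theta)-\min F_0\le(1-x_1)+x_1(1-x_2)+(2w-1)^2+14q\le\tfrac4q\Gamma+19q .
\]
Multiplying by $\kappa$ shows that $\Pi$ is $(4/q,q)$-VGD.

\paragraph{The PMD step.}
Each time $t\le7$ carries occupancy mass $2^{-t-1}$. Changing an outcome probability by $c$ moves the action distribution by a squared distance of $2c^2$ at a narrow coin, and $4c^2/A$ at a wide coin. With an exact critic, \eqref{eq:pg} therefore gives
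\[
\phi_k(\theta)=\text{const}+\kappa\ip{\nabla F_\epsilon(\theta^k),\theta}+\frac1{2\eta}\sum_jm_j(\theta_j-\theta^k_j)^2,
\]
where $m_{x_1}=1$, $m_{x_2}=\frac12$, $m_w=\frac3{4A}$ and $0\le m_z\le\frac qA(x_1^k+x_2^k)$. We always update $x_1,x_2,w$ exactly, by subtracting $\eta\kappa\,\partial_jF_\epsilon(\theta^k)/m_j$ and clipping to the allowed interval. Start every coordinate at its lower endpoint. It suffices to keep $F_\epsilon(\theta^k)\ge-\frac12$, which holds in particular whenever $x_1^k,x_2^k\le\frac12$.

\paragraph{Case 1: $\epsilon\ge8q$.}
Update $z$ exactly too. At $x_1=x_2=\epsilon/A$ we have $\partial_{x_i}F_\epsilon\ge\frac\epsilon2-\frac\epsilon A-2q\ge0$ for every $z$. Thus $x_1$ and $x_2$ never move.

\paragraph{Case 2: $\epsilon<8q$ and $\eta\kappa A\ge1$.}
Again update $z$ exactly. Before clipping, each step multiplies $w-\frac12$ by $1-\frac{32}3\eta\kappa A\le-1$. So $w$ alternates between its endpoints, and $F_\epsilon\ge-1+(1-\epsilon)^2-4q\ge-\frac12$.

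\paragraph{Case 3: $\epsilon<8q$ and $\eta\kappa A<1$.}
Let $n=\lceil1/(\eta\kappa A)\rceil$, so that $1/A\le n\eta\kappa\le2/A$. Move $z$ back and forth between its endpoints in steps of $(1-\epsilon)/n$. The mean of $h(z^t)$ over $2n$ consecutive iterations is a trapezoid-rule estimate of the mean of $h$ on $[\frac\epsilon2,1-\frac\epsilon2]$. As $h$ is convex, this estimate is at least the true mean, which is $-\frac14+\frac7{12}(1-\epsilon)^2\ge\frac14$. Discarding full periods and using $h\ge-2$ gives
\[
\sum_{t=j}^k\big(h(z^t)-\tfrac14\big)\ge-\tfrac92n\qquad\text{for all }j\le k+1,
\]
and the same holds for $h(1-z^t)$.

We claim that $x_1^k,x_2^k\le26q/A$ for all $k$. This holds at $k=1$; suppose it holds through iteration $k$. Since $26q/A\le q/4$, we have $\partial_{x_1}F_\epsilon(\theta^t)\ge q\,(h(z^t)-\frac14)$ for $t\le k$. Let $j\le k+1$ be the last index with $x_1^j=\epsilon/A$. None of the steps $j,\dots,k$ is clipped from below, so
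\[
x_1^{k+1}\le\frac\epsilon A-\frac{\eta\kappa}{m_{x_1}}\sum_{t=j}^k\partial_{x_1}F_\epsilon(\theta^t)\le\frac{8q}A+2\eta\kappa\cdot\frac92nq\le\frac{26q}A .
\]
We used only $m_{x_1}\ge\frac12$, so the same argument bounds $x_2^{k+1}$. This proves the claim.

It remains to check Assumption~\ref{as:actor}. The three exact coordinates contribute nonnegative terms to its left side. The range of $z$ has length at most $1$, and
\[
|\partial_z\phi_k(\theta^{k+1})|\le14\kappa q(x_1^k+x_2^k)+\frac{m_z}{\eta n}\le15\kappa q(x_1^k+x_2^k)\le\frac{780\kappa q^2}A\le\frac{q^2}A .
\]
So the assumption holds with $\eact=q^2/A$, which proves Proposition~\ref{prop:example}. \qed

\end{document}
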